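# Sharp Stability and Multilevel Estimation for Distributional Shapley Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional Shapley value of Ghorbani, Kim and Zou prices a data point by its expected contribution to $m$ samples from a population. Its usefulness rests on two guarantees for stable learners: values change little when the population shifts, and they can be estimated efficiently. We improve both by polynomial factors.

For $1/k$-Lipschitz stable learners, the known bound on the effect of a shift is essentially $2W_1$. Under the same hypothesis, we show that the mean absolute change is at most $\big(\sqrt{8/(\pi m)}+O(\log m/m)\big)W_1$, and that the leading constant is exact. We also determine the worst-case change on subpopulations of every size, up to a constant factor. We then give an estimator whose error is minimax optimal up to a logarithmic factor, for every finite set of points and every budget. In dimension $D\ge3$, it reduces the cost of accuracy $\eta/m$ from $\tilde O(\eta^{-D-2})$ training runs to the optimal $\Theta(\eta^{-D}\log(1/\eta))$.

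## 1 Introduction

A price for data is useful only if it survives the trip from seller to buyer. The data Shapley value [GZ19, J+19] is tied to one training set. Ghorbani, Kim and Zou [GKZ20] therefore proposed its expectation $\nu_P(z)$ over training sets of size $m$ drawn from a distribution $P$. They proved that if the learner is $\beta(k)$-Lipschitz stable, then

$$|\nu_P(z)-\nu_Q(z)|\le \frac2m\sum_{k=1}^{m-1}k\,\beta(k)\cdot W_1(P,Q)\qquad\text{[GKZ20, Theorem 2.8].}\tag{1}$$

They also showed that, for a $1/k$-deletion stable learner, $N$ points can be valued to accuracy $\eta/m$ at the cost of $\tilde O(N/\eta^2)$ training runs on $m$ points [GKZ20, Theorem 3.2]. Under Lipschitz stability, it is enough to value a cover of the points and interpolate.

Each guarantee has a limitation. The average value of a point is at most $1/m$, so we want errors of size $o(1/m)$. For $\beta(k)=1/k$, the bound (1) gives this only when $W_1=o(1/m)$. Contamination at that rate would usually not alter a single training point. The estimator, in turn, pays the full Monte Carlo cost at every point of the cover, even when a close neighbor has just been valued.

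### Our contributions

**Statistical.** In Section 2, we show that on average over $z\sim P$, the factor $2k$ in (1) can be replaced by $\sqrt{2k/\pi}+O(1)$, and that this is exact. The tolerable shift thus grows from $o(1/m)$ to $o(1/\sqrt m)$. On a subpopulation of mass $a$, the right factor has order $\min\{k,\sqrt{k/a}\}$. This recovers (1) up to a constant as $a\to0$. Our lower bound shows that the order of (1) cannot be improved for very rare points. For distributions of bounded dimension, the larger tolerance holds at each individual point.

**Algorithmic.** In Section 3, we give an algorithm, Multilevel-$\mathcal D$-Shapley, and a lower bound for all adaptive algorithms. For every set of $n$ points, the two error bounds are within a factor $O(\log^{3/2}(2n))$. In fixed dimension $D\ge2$, the algorithm improves the running time bound of [GKZ20] by a factor $\min\{n^{2/D},\eta^{-2}\}$, up to logarithms. For $D\ne2$, its cost is optimal up to a constant.

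Section 4 applies the stability bounds to pricing.

### Related works

The closest work is [GKZ20]. Its coupling proof of (1) was adapted to federated learning in [J+23], and we know of no improvement under the same hypothesis. More precise descriptions of the values are known under extra structure. These include formulas for regression and density estimation [KRZ21], an expansion for smooth functionals of kernel embeddings [THVL26], and a population limit with a fast estimator for smooth penalized learners and gradient flow [LLZT26]. We assume no differentiability and treat the learner as a black box.

Stability has been used to allocate samples among training set sizes [WAYS22, W+23] and to construct confidence intervals through U-statistics [W+24]. These methods do not use the geometry of the points being valued. Estimating differences between values appears already in the group testing method of [J+19].

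Our tools are classical. The square-root gain comes from Hoeffding's projection [Hoe48]. The constant $\sqrt{2/\pi}$ arises as in the proof that majority maximizes the sum of degree-one Fourier coefficients [O'D14]. Our algorithm adapts Heinrich's multilevel Monte Carlo method for parametric integration [Hei98, HS99], where the transition at dimension two already occurs. Here the levels come from an arbitrary metric space, and the budget must also be divided among training set sizes. The lower bound reduces to recovering many bits from noisy queries, in the spirit of [FRPU94].

## 2 Stability under Distribution Shift

### Preliminaries

Let $\mathcal Z$ be a standard Borel space with a measurable metric $d$. Data sets are finite multisets, and $S+z$ is $S$ with a copy of $z$ added. A *potential* is a measurable map $U$ from data sets to $[0,1]$. Fix $m\ge2$. By [GKZ20, Theorem 2.3], the distributional Shapley value is

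$$\nu_P(z)=\nu(z;U,P,m)=\frac1m\sum_{k=0}^{m-1}\Delta_k^P(z),\qquad \Delta_k^P(z)=\mathbb E_{S\sim P^k}\big[U(S+z)-U(S)\big].$$

Let $\beta$ be positive and non-increasing. The following conditions are required for all $k\ge1$, all $S$ of size $k-1$, and all $z,z'$.

- $U$ is *$\beta$-deletion stable* if $|U(S+z)-U(S)|\le\beta(k)$.
- $U$ is *$\beta$-Lipschitz stable* if $|U(S+z)-U(S+z')|\le\beta(k)\,d(z,z')$.

A $\beta$-deletion stable potential is $2\beta$-Lipschitz stable for the trivial metric $\mathbf 1[z\neq z']$. Under $\beta$-Lipschitz stability, $\Delta^P_k$ is $\beta(k+1)$-Lipschitz. Hence $\nu_P$ is $\bar\beta$-Lipschitz, where $\bar\beta=\frac1m\sum_{k=1}^m\beta(k)$.

The distance $W_1(P,Q)$ is the infimum of $\mathbb E\,d(X,Y)$ over couplings of $P$ and $Q$. We write $w=W_1(P,Q)$ and assume it is finite. Every bounded measurable $1$-Lipschitz function $f$ satisfies $|\int f\,d(Q-P)|\le w$.

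We use the following central limit theorem [Gol10]. If $Y_1,\dots,Y_k$ are i.i.d. with mean zero and variance $\sigma^2>0$, then the distribution function of $\sum_i Y_i/(\sigma\sqrt k)$ is within $\mathbb E|Y_1|^3/(\sigma^3\sqrt k)$ of the standard normal one in $L^1(\mathbb R)$. Since the absolute value is $1$-Lipschitz, $|Y_i|\le b$ implies

$$\Big|\,\mathbb E\big|\textstyle\sum_i Y_i\big|-\sigma\sqrt{2k/\pi}\,\Big|\le b.\tag{2}$$

This also holds, trivially, when $\sigma=0$.

### 2.1 The average change in value

The proof of (1) replaces training points one at a time and charges the worst case for each. We instead differentiate along $P_t=(1-t)P+tQ$, which exposes two cancellations. The part of the derivative that depends on $z$ is small on average. The remaining part telescopes over $k$.

**Lemma 2.1.** *Let $U$ be $\beta$-Lipschitz stable. For $k\ge1$ and $t\in[0,1]$, we can write*

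$$\partial_t\Delta_k^{P_t}(z)=H_{k,t}(z)+c_{k,t},$$

*where both terms are polynomials in $t$, and*

- *(a)* $|H_{k,t}(z)|\le2k\beta(k)w$ *for all $z$;*
- *(b)* $\|H_{k,t}\|_{L^2(P_t)}\le\sqrt k\,\beta(k)w$;
- *(c)* $\|H_{k,t}\|_{L^1(P_t)}\le(\sqrt{2k/\pi}+2)\beta(k)w$;
- *(d)* $\big|\sum_{k=1}^Kc_{k,t}\big|\le2w\sum_{k=1}^K\beta(k)$ *for all $K$.*

*Proof.* Define

$$g(T)=\int U(T+x)\,d(Q-P)(x),\qquad G_k=\mathbb E_{T\sim P_t^k}\,g(T).$$

Lipschitz stability gives $|g(T)|\le\beta(|T|+1)w$. By the product rule and the symmetry of $U$,

$$\partial_t\Delta_k^{P_t}(z)=k\,\mathbb E_{T\sim P_t^{k-1}}\big[g(T+z)-g(T)\big].$$

We therefore set

$$H_{k,t}(z)=k\big(\mathbb E_{T\sim P_t^{k-1}}\,g(T+z)-G_k\big),\qquad c_{k,t}=k(G_k-G_{k-1}).$$

Part (a) is immediate. For bounded $f$ and $X_1,\dots,X_k$ drawn independently from $P_t$, the symmetry of $g$ gives

$$\int fH_{k,t}\,dP_t=\mathbb E\Big[g(X_1,\dots,X_k)\sum_{i=1}^k\big(f(X_i)-\mathbb Ef(X_i)\big)\Big].\tag{3}$$

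By Cauchy–Schwarz and independence, the right side is at most $\beta(k)w\sqrt k\,\|f\|_{L^2(P_t)}$. Taking $f=H_{k,t}$ proves (b).

For (c), take $f=\operatorname{sign}H_{k,t}$. The summands in (3) then have variance at most $1$ and magnitude at most $2$, so (2) applies.

Finally, $\sum_{k=1}^Kc_{k,t}=\sum_{k=1}^K(G_K-G_{k-1})$. The $k$th term on the right has magnitude at most $2\beta(k)w$, which proves (d). ∎

**Theorem 2.2.** *Let $U$ be $\beta$-Lipschitz stable. For all distributions $P$ and $Q$,*

$$\mathbb E_{z\sim P}\,|\nu_P(z)-\nu_Q(z)|\le\frac1m\sum_{k=1}^m\Big(\sqrt{2k/\pi}+6\Big)\beta(k)\cdot W_1(P,Q).$$

*For $\beta(k)=1/k$, the coefficient of $W_1$ is at most $\sqrt{8/(\pi m)}+6(1+\log m)/m$.*

*Proof.* Let $v_t=\nu_{P_t}$. The term $\Delta_0$ does not depend on the distribution, so parts (c) and (d) of the lemma give

$$\|\partial_tv_t\|_{L^1(P_t)}\le\frac wm\sum_{k=1}^m\Big(\sqrt{2k/\pi}+4\Big)\beta(k).$$

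The measure in this norm moves with $t$, so we track $\Psi(t)=\int|v_t-v_0|\,dP_t$. For $0\le t<t+s\le1$,

$$
\begin{aligned}
\Psi(t+s)-\Psi(t)&\le\int|v_{t+s}-v_t|\,dP_t+s\int|v_{t+s}-v_0|\,d(Q-P)\\
&\le s\,\|\partial_tv_t\|_{L^1(P_t)}+O(s^2)+2s\bar\beta w.
\end{aligned}
$$

The last term uses that $|v_{t+s}-v_0|$ is $2\bar\beta$-Lipschitz. The $O(s^2)$ is uniform in $t$, because $v_t(z)$ is a polynomial in $t$ with coefficients bounded uniformly in $z$.

Since $\Psi(0)=0$, summing over finer and finer partitions of $[0,1]$ gives the claimed bound for $\Psi(1)=\mathbb E_{z\sim Q}|\nu_P(z)-\nu_Q(z)|$. Exchanging $P$ and $Q$ completes the proof. ∎

**Example: mean estimation.** The leading constant is attained by a familiar problem. On $\mathbb R$, let $U(\emptyset)=0$ and

$$U(S)=\max\Big\{0,\;1-\beta(|S|)\,\Big|\sum_{x\in S}x\Big|\Big\}.$$

This potential is $\beta$-Lipschitz stable. For $\beta(k)=1/k$, it scores the sample mean by its absolute error from the target $0$.

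**Proposition 2.3.** *Suppose $\beta\le1$. Let $P$ be uniform on $\{\pm\frac1{2m}\}$, and let $Q$ be its translate by $w\in(0,\frac1{2m^2}]$. For the potential above,*

$$\mathbb E_{z\sim P}\,|\nu_P(z)-\nu_Q(z)|\ge\frac1m\sum_{k=1}^m\Big(\sqrt{2k/\pi}-2\Big)\beta(k)\cdot W_1(P,Q).$$

The proof is in Appendix A. For $\beta(k)=1/k$, the best possible coefficient is therefore $\sqrt{8/(\pi m)}+O(\log m/m)$.

### 2.2 Subpopulations and individual points

**Only rare groups are fragile.** A small average could hide a large change on a minority. To control this, write $\|f\|_A=\mathbb E_{z\sim P}[f(z)^2\mid z\in A]^{1/2}$, and define

$$\Phi(a,w)=\frac1m\sum_{k=1}^{m-1}\beta(k)\min\Big\{1,\;kw,\;w\sqrt{k/a}\Big\}.$$

**Theorem 2.4.** *Let $U$ be $\beta$-Lipschitz stable, and let $P(A)\ge a>0$. Then*

$$\|\nu_P-\nu_Q\|_A\le\frac4m\sum_{k=1}^{m-1}\min\big\{k,\sqrt{k/a}\big\}\,\beta(k)\cdot W_1(P,Q).$$

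*If $U$ is also $\beta$-deletion stable, then $\|\nu_P-\nu_Q\|_A\le4\Phi(a,w)$.*

*Proof.* Let $H_k=\int_0^1H_{k,t}\,dt$ and $c_k=\int_0^1c_{k,t}\,dt$, so that $\Delta_k^Q-\Delta_k^P=H_k+c_k$. Put $x_k=w\min\{k,\sqrt{k/a}\}$.

As measures, $P(\cdot\mid A)\le P_t/(a(1-t))$. Since $\int_0^1(1-t)^{-1/2}dt=2$, Minkowski's inequality and parts (a) and (b) of the lemma give

$$\|H_k\|_A\le2\beta(k)x_k.\tag{4}$$

As $x_k\ge w$, part (d) then yields, for every $K$,

$$\Big\|\sum_{k=1}^K(\Delta_k^Q-\Delta_k^P)\Big\|_A\le4\sum_{k=1}^K\beta(k)x_k.$$

Taking $K=m-1$ proves the first claim. For the second, let $K$ be the last index below $m$ with $x_K\le1$, or $0$ if there is none. For $k>K$, deletion stability gives $|\Delta_k^Q-\Delta_k^P|\le2\beta(k)$. ∎

The function $\Phi$ has the right order in all parameters at once.

**Proposition 2.5.** *Suppose $\beta(k)\le k^{-1/2}$ and $k\beta(k)$ is non-decreasing. For all $a,w\in(0,1]$, there is a four-point space with a $\beta$-deletion and $\beta$-Lipschitz stable potential, distributions with $W_1(P,Q)=w$, and a set $A$ with $P(A)\ge a$, such that*

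$$\|\nu_P-\nu_Q\|_A\ge\Phi(a,w)/500.$$

The proof is in Appendix B. Taking $a,w\le1/m$ shows that any bound valid for all points must have the order of (1).

**Points with enough neighbors are individually stable.** The next result applies, for example, at every point of $[0,1]^D$ when $P$ has a density bounded below.

**Corollary 2.6.** *Let $U$ be $1/k$-Lipschitz stable, and let $mw^2\le1$. Suppose that, for all $r\in(0,1]$, the ball of radius $r$ around $z$ has $P$-mass at least $br^D$, where $b,D>0$. Then*

$$|\nu_P(z)-\nu_Q(z)|\le\frac{2(D+2)(2+b^{-1/2})}{m}\,(mw^2)^{1/(D+2)}.$$

*Proof.* We may assume $w>0$. Let $r_k=(kw^2)^{1/(D+2)}$, which lies in $[w,1]$. The function $H_k=\Delta_k^Q-\Delta_k^P-c_k$ is $2/k$-Lipschitz. Applying (4) on the ball of radius $r_k$ gives

$$|H_k(z)|\le\frac2k\Big(r_k+w\sqrt{k/(br_k^D)}\Big)=\frac2k(1+b^{-1/2})\,r_k.$$

Part (d) of the lemma gives $|\sum_kc_k|\le\sum_k2r_k/k$. Now sum over $k$, using $\sum_{k\le m}k^{s-1}\le m^s/s$ with $s=1/(D+2)$. ∎

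## 3 Optimally Estimating Distributional Shapley Values

We now estimate $\nu_P$ on a set $Z$ of $n$ points, given samples from $P$ and evaluations of $U$. Following [GKZ20], an evaluation on $k$ points costs $R(k)$, and the running time is the total cost of evaluations. We assume that $R$ is non-decreasing, and positive for $k\ge1$.

Call $U$ *$\beta$-stable* if it is both $\beta$-deletion and $\beta$-Lipschitz stable. We take $Z$ to have diameter at most $1$. This can always be arranged by replacing $d$ with $\min\{d,1\}$ and $\beta$ with $2\beta$.

### 3.1 Estimating differences between neighbors

For nearby points, $U(S+z)-U(S+z')$ is always small, so a few samples suffice to estimate $\nu_P(z)-\nu_P(z')$. We arrange $Z$ in a tree and estimate these differences along its edges.

Order $Z$ by farthest-first traversal [Gon85]. The point $z_1$ is arbitrary, and $r_1=1$. Each later $z_i$ maximizes the distance to $\{z_1,\dots,z_{i-1}\}$, and $r_i$ is that distance. For $0\le j\le J=\lfloor\log_2n\rfloor$, *level $j$* consists of the $z_i$ with $2^j\le i<2^{j+1}$. Put $\rho_j=r_{2^j}$. The construction has two properties.

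- For $j\ge1$, each $z$ in level $j$ has a parent $\operatorname{par}(z)$ in an earlier level, at distance at most $\rho_j$.
- The points $z_1,\dots,z_{2^j}$ have pairwise distances at least $\rho_j$.

Given a budget $C>0$ and a failure probability $\delta\in(0,1)$, define

$$L_j=\log\frac{4^{j+1}}\delta,\qquad e_j=\frac{\rho_j}m\sum_{k=1}^m\beta(k)\min\Bigg\{1,\sqrt{\frac{2^jL_jR(k)}C}\Bigg\}.$$

> **Algorithm 1: Multilevel-$\mathcal D$-Shapley**
>
> **Fix:** potential $U$; distribution $P$; size $m$; stability $\beta$; cost $R$.
>
> **Given:** set $Z$; budget $C$; failure probability $\delta$.
>
> For $j=0,\dots,J$:
>
> 1. Set $\lambda_j=e_j^{2/3}/\sum_ie_i^{2/3}$ and $\tau_j=\lambda_jC/(2^{j+1}L_j)$.
> 2. Set $K_j=\{1\le k\le m:R(k)\le\tau_j\}$ and $\Lambda_j=\sum_{k\in K_j}\beta(k)\sqrt{R(k)}$.
> 3. Independently for each $k\in K_j$, draw a list $\mathcal S_{jk}$ of independent sets $S\sim P^{k-1}$. Its length is Poisson with mean $n_{jk}=L_j\tau_j\beta(k)/(\Lambda_j\sqrt{R(k)})$.
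> 4. For each $z$ in level $j$, set
> $$\hat\nu(z)=\hat\nu(\operatorname{par}(z))+\sum_{k\in K_j}\sum_{S\in\mathcal S_{jk}}\frac{U(S+z)-U(S+\operatorname{par}(z))}{m\,n_{jk}}.$$
> For the root $z_1$, read $\hat\nu(\operatorname{par}(z_1))$ as $0$ and $S+\operatorname{par}(z_1)$ as $S$.
>
> **Return** $\hat\nu$.

Building the tree takes $O(n^2)$ distance computations and no training.

**Theorem 3.1.** *For every $\beta$-stable $U$ and every $P$, Algorithm 1 has expected cost at most $C$. With probability at least $1-\delta$,*

$$\max_{z\in Z}|\hat\nu(z)-\nu_P(z)|\le3\Big(\sum_{j=0}^Je_j^{2/3}\Big)^{3/2}.$$

### 3.2 Optimality of the estimator

Each $e_j$ is also an obstruction. The following bound allows the algorithm to be randomized and adaptive, to know $P$, and to evaluate $U$ on any data set.

**Theorem 3.2.** *Suppose $\beta\le1$, $\beta(k)\le2\beta(k+1)$ for all $k$, and $\delta\le1/20$. For every finite metric space $Z$ of diameter at most $1$ and every $C>0$, there are a finite metric space $\mathcal Z\supseteq Z$ and a distribution $P$ on it with the following property. If an algorithm has expected cost at most $C$ on every $\beta$-stable potential, then on some such potential, with probability greater than $\delta$,*

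$$\max_{z\in Z}|\hat\nu(z)-\nu_P(z)|>\frac1{100}\max_je_j.$$

The two theorems are always within a factor $300(J+1)^{3/2}$. They are within a constant factor when the $e_j$ decay geometrically away from their maximum.

**Corollary 3.3.** *Fix an integer $D\ge1$ and a real $p\ge1$. Let $\beta(k)=1/k$, $R(k)=k^p$ and $\delta\le1/20$. Let $\eta>0$ be at most a small constant depending on $p$, and put $N=\min\{n,\eta^{-D}\}$. Consider valuing at most $n$ points of $([0,1]^D,\ell_\infty)$ to accuracy $\eta/m$ with probability $1-\delta$. The optimal expected cost, in the worst case over $Z$, $\mathcal Z\supseteq Z$, $P$ and $\beta$-stable $U$, is*

$$\frac{R(m)}{\eta^2}\times\begin{cases}\Theta\big(\log(1/\delta)\big),&D=1,\\ O\big(\log^3(2N)\log(N/\delta)\big)\ \text{ and }\ \Omega\big(\log(N/\delta)\big),&D=2,\\ \Theta\big(N^{1-2/D}\log(N/\delta)\big),&D\ge3.\end{cases}$$

*Algorithm 1 attains the upper bounds.*

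For comparison, [GKZ20, Theorem 3.2] applied to a cover of $N$ points gives $\tilde O(N\cdot R(m)/\eta^2)$. Thus $N$ is replaced by $N^{1-2/D}$ when $D\ge3$. On the line, valuing any number of points costs only a constant factor more than valuing one.

The gain requires geometry. For the trivial metric, every $\rho_j$ equals $1$, and Theorem 3.2 forces a cost of $\Omega(n\log(n/\delta)R(m)/\eta^2)$. Under deletion stability alone, the bound of [GKZ20] is therefore optimal up to logarithms. All proofs for this section are in Appendix C.

## 4 Case Study: Pricing across Populations

Suppose a seller with population $P$ lists prices for a buyer with population $Q$, and each party evaluates models on its own population. Let $\ell_S(x)\in[0,1]$ be the loss at $x$ of the model trained on $S$, and assume it is $\kappa$-Lipschitz in $x$. The two potentials are $U_P(S)=1-\mathbb E_P\ell_S$ and $U_Q(S)=1-\mathbb E_Q\ell_S$.

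As observed in [GKZ20], $|U_P-U_Q|\le\kappa w$. The triangle inequality would then add $2\kappa w$ to our bounds and erase the gain. In fact, this term shrinks by a factor $\sqrt m$ too.

**Corollary 4.1.** *If $U_Q$ is $1/k$-Lipschitz stable, then*

$$\big\|\nu(\cdot\,;U_P,P,m)-\nu(\cdot\,;U_Q,Q,m)\big\|_{L^2(P)}\le\frac{(8+4\kappa)\,W_1(P,Q)}{\sqrt m}.$$

*Proof.* Let $F=U_P-U_Q$ and $F_k=\mathbb E_{S\sim P^k}F(S)$. Then

$$\nu(z;U_P,P,m)-\nu(z;U_Q,P,m)=\frac1m\sum_{k=1}^m\Big(\mathbb E_{S\sim P^{k-1}}F(S+z)-F_k\Big)+\frac{F_m-F_0}m.$$

Apply the argument for Lemma 2.1(b) with $F$ in place of $g$. It bounds the $L^2(P)$ norm of the $k$th summand by $\kappa w/\sqrt k$. The whole expression thus has norm at most $2\kappa w/\sqrt m+2\kappa w/m\le4\kappa w/\sqrt m$. By Theorem 2.4 with $a=1$, changing the distribution from $P$ to $Q$ adds at most $8w/\sqrt m$. ∎

For a lot of $m$ points drawn from $P$, the expected sum of the absolute price disagreements is therefore $O((1+\kappa)\sqrt m\,w)$. The earlier analysis gives $O((1+\kappa)\,m\,w)$.

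Contamination can be handled without any geometric assumption. Let $U$ be a fixed $1/k$-deletion stable potential, and let $Q=(1-\alpha)P+\alpha P'$ with $P'$ arbitrary. Theorem 2.4 with the trivial metric gives $\|\nu_P-\nu_Q\|_{L^2(P)}\le16\alpha/\sqrt m$. Typical prices thus move by $o(1/m)$ as long as the expected number of corrupted training points is $o(\sqrt m)$.

## 5 Discussion

Distributional Shapley values are more robust, and cheaper to estimate, than the original analysis indicates. Both gains come from treating the values together: a shift cannot have its worst effect on many points at once, and nearby points can share their estimation work.

Our computational gain fades as the dimension grows, and Theorem 3.2 shows that this is unavoidable for black-box stable learners. Two questions remain open. We have the exact leading constant for the mean absolute change, but only the order of the root mean square change. For general metric spaces, a logarithmic gap separates Theorems 3.1 and 3.2.

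## References

- [FRPU94] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.
- [GKZ20] A. Ghorbani, M. P. Kim, J. Zou. A distributional framework for data valuation. *ICML*, 2020. arXiv:2002.12334.
- [Gol10] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38, 1672–1689, 2010.
- [Gon85] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.
- [GZ19] A. Ghorbani, J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.
- [Hei98] S. Heinrich. Monte Carlo complexity of global solution of integral equations. *J. Complexity* 14, 1998.
- [Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
- [HS99] S. Heinrich, E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity* 15, 317–341, 1999.
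- [J+19] R. Jia et al. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019.
- [J+23] M. Jiang et al. Fair federated medical image segmentation via client contribution estimation. arXiv:2303.16520.
- [KRZ21] Y. Kwon, M. A. Rivas, J. Zou. Efficient computation and analysis of distributional Shapley values. *AISTATS*, 2021.
- [LLZT26] Z. Liu, K. Lee, Y. Zhang, W. Tang. Shapley density: A population approach to data valuation. arXiv:2612.09480.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [THVL26] M. Tamine, B. Heymann, M. Vono, P. Loiseau. An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374.
- [W+23] M. Wu, R. Jia, C. Lin, W. Huang, X. Chang. Variance reduced Shapley value estimation for trustworthy data valuation. arXiv:2210.16835.
- [W+24] M. Wu, Z. Liu, X. Li, R. Jia, X. Chang. Uncertainty quantification of Data Shapley via statistical inference. arXiv:2407.19373.
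- [WAYS22] L. Watson, R. Andreeva, H.-T. Yang, R. Sarkar. Differentially private Shapley values for data evaluation. arXiv:2206.00511.

## Appendix A. Sharpness for Mean Estimation

*Proof of Proposition 2.3.* Translation gives $W_1(P,Q)=w$. Put $s=1/(2m)$. Let $u_1,u_2,\dots$ be independent uniform signs, and let $\Sigma_k=u_1+\dots+u_k$. Represent $z\sim P$ as $su_1$. Represent a training set $S$ of size $k-1$ as $su_2,\dots,su_k$, with each point translated by $w$ under $Q$.

All sums that occur have magnitude at most $1$, so the truncation in $U$ is inactive. Since $(k-1)w\le s$,

$$|s\Sigma_k+(k-1)w|-|s\Sigma_k|=(k-1)w\operatorname{sgn}\Sigma_k,$$

where $\operatorname{sgn}0=1$. The terms $U(S)$ are independent of $u_1$, so they vanish when multiplied by $u_1$ and averaged. By exchangeability, $\mathbb E[u_1\operatorname{sgn}\Sigma_k]=\mathbb E|\Sigma_k|/k$. Therefore

$$\mathbb E|\nu_P(z)-\nu_Q(z)|\ge\mathbb E\big[u_1(\nu_P(z)-\nu_Q(z))\big]=\frac wm\sum_{k=1}^m\beta(k)\,\frac{k-1}k\,\mathbb E|\Sigma_k|.$$

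Finally, (2) gives $\frac{k-1}k\mathbb E|\Sigma_k|\ge\mathbb E|\Sigma_k|-1\ge\sqrt{2k/\pi}-2$. ∎

## Appendix B. Sharpness for Subpopulations

*Proof of Proposition 2.5.* First suppose $a\le1/2$. Let $\mathcal Z=\{0,1\}^2$ with the trivial metric. Under both distributions, the coordinates are independent and the first is Bernoulli$(a)$. The second is $0$ under $P$ and Bernoulli$(w)$ under $Q$. Thus $W_1(P,Q)=w$.

Let $X(S)$ and $Y(S)$ be the sums of the first and second coordinates over $S$. Let $\chi$ clip its argument to $[-1,1]$, and put

$$V(x,y,\sigma)=\min\{y,\sigma\}\,\chi(x/\sigma),\qquad\sigma_k=1+2\sqrt{ka}.$$

Set $U(\emptyset)=1/2$. For $|S|=k\ge1$, set

$$U(S)=\frac12+\frac{\beta(k)}8\,V\big(X(S)-ka,\;Y(S),\;\sigma_k\big).$$

**Stability.** We have $|V|\le\min\{y,\sigma\}$ and $\sigma_k\le3\sqrt k$, so $U$ takes values in $[0,1]$.

The function $V$ is $1$-Lipschitz in each argument. This is clear for $x$ and $y$. In $\sigma$, it is continuous and piecewise equal to $\pm\sigma$, $x$, $\pm y$ or $xy/\sigma$, where the last case occurs only when $|x|,y\le\sigma$.

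A replacement therefore changes $U$ by at most $2\beta(k)/8$. Adding a $k$th point, for $k\ge2$, changes the three arguments by at most $1$, $1$ and $2$. Before the addition, $|V|\le k-1$. Also, $\beta(k-1)-\beta(k)\le\beta(k)/(k-1)$. So $U$ changes by at most $5\beta(k)/8$. For $k=1$, it changes by at most $\beta(1)/8$.

**Values.** Let $z_0=(0,0)$ and $z_1=(1,0)$. Under $P$, we always have $Y=0$, so both points have value $0$.

For $S\sim Q^k$ with $k\ge1$, the counts $X$ and $Y$ are independent binomials. With $\sigma=\sigma_{k+1}$,

$$\Delta_k^Q(z_1)-\Delta_k^Q(z_0)=\frac{\beta(k+1)}8\;\mathbb E\min\{Y,\sigma\}\;\mathbb E\Big[\chi\Big(\frac{X-ka+1-a}\sigma\Big)-\chi\Big(\frac{X-ka-a}\sigma\Big)\Big].$$

The bracket is nonnegative, and it equals $1/\sigma$ when $|X-ka|\le2\sqrt{ka}$. By Chebyshev's inequality, this event has probability at least $3/4$. Moreover,

$$\mathbb E\min\{Y/\sigma,1\}\ge1-\mathbb E(1-1/\sigma)^Y=1-(1-w/\sigma)^k\ge\tfrac12\min\{1,kw/\sigma\}.$$

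Now use $\sigma\le4\max\{1,\sqrt{ka}\}$ and $\beta(k+1)\ge\beta(k)/2$, and sum over $k$. The term $k=0$ is zero, so

$$\nu_Q(z_1)-\nu_Q(z_0)\ge\tfrac3{512}\,\Phi(a,w).$$

One of the two values therefore changes by at least $\frac3{1024}\Phi(a,w)$. Both points have $P$-mass at least $a$, so we take $A$ to be that point.

For $a>1/2$, use the construction with parameter $1/2$ and take $A=\mathcal Z$. Then $\|\nu_P-\nu_Q\|_A\ge\frac3{1024\sqrt2}\Phi(1/2,w)\ge\Phi(a,w)/500$. ∎

## Appendix C. Multilevel Estimation: Analysis

### C.1 Cost and accuracy of Algorithm 1

*Proof of Theorem 3.1.* If $K_j$ is nonempty, then $\sum_{k\in K_j}n_{jk}R(k)=L_j\tau_j$. Level $j$ has at most $2^j$ points, and each set in $\mathcal S_{jk}$ costs at most $2R(k)$ per point. The expected cost of the level is thus at most $2^{j+1}L_j\tau_j=\lambda_jC$. These costs sum to at most $C$.

Fix $z$ in level $j$, and let $M_z$ be the double sum in step 4. Write $\mu_z=\nu_P(z)-\nu_P(\operatorname{par}(z))$, with $\mu_{z_1}=\nu_P(z_1)$. Each numerator in $M_z$ has magnitude at most $\rho_j\beta(k)$. This follows from deletion stability at the root and from Lipschitz stability elsewhere. The bias comes only from the omitted sizes:

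$$|\mathbb EM_z-\mu_z|\le\frac{\rho_j}m\sum_{k\le m,\;k\notin K_j}\beta(k).\tag{5}$$

Put $\epsilon_j=\rho_j\Lambda_j/(m\sqrt{\tau_j})$. If $K_j$ is empty, then $M_z=0=\epsilon_j$. Otherwise, a summand from $\mathcal S_{jk}$ has magnitude at most

$$b_k=\frac{\rho_j\beta(k)}{m\,n_{jk}}=\frac{\epsilon_j}{L_j}\sqrt{\frac{R(k)}{\tau_j}}.$$

Hence $b_k\le\epsilon_j/L_j$ and $\sum_kn_{jk}b_k^2=\epsilon_j^2/L_j$.

Take $\zeta=L_j/\epsilon_j$. The moment generating function of a compound Poisson sum, together with $\exp(x)\le1+x+x^2$ for $|x|\le1$, gives

$$\log\mathbb E\exp\big(\pm\zeta(M_z-\mathbb EM_z)\big)\le\zeta^2\sum_kn_{jk}b_k^2=L_j.$$

By Markov's inequality, $\Pr[|M_z-\mathbb EM_z|>2\epsilon_j]\le2\exp(-L_j)$. Over all points, these probabilities sum to at most $\sum_j2^{j+1}4^{-j-1}\delta\le\delta$.

Outside these events, (5) gives

$$|M_z-\mu_z|\le\frac{2\rho_j}m\sum_{k=1}^m\beta(k)\min\Big\{1,\sqrt{R(k)/\tau_j}\Big\}\le2\sqrt{2/\lambda_j}\;e_j.$$

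A path to the root visits each level at most once. Every error is therefore at most

$$2\sqrt2\sum_j\frac{e_j}{\sqrt{\lambda_j}}=2\sqrt2\Big(\sum_je_j^{2/3}\Big)^{3/2}.\qquad∎$$

### C.2 A lower bound for adaptive algorithms

*Proof of Theorem 3.2.* Fix $j$ maximizing $e_j$. In this proof, write $N=2^j$, $\rho=\rho_j$ and $L=L_j=\log(4N^2/\delta)$. Let $\mathcal Z=Z\sqcup\Omega$, where $\Omega$ is a large finite set whose points are at distance $1$ from all other points. Let $P$ be uniform on $\Omega$.

**A random potential.** Draw independent uniform signs $\theta_1,\dots,\theta_N$, and set

$$\gamma_k=\tfrac18\min\Big\{1,\sqrt{NLR(k)/C}\Big\}.$$

For each $i\le N$, each $2\le k\le m$, and each multiset $T$ of $k-1$ points of $\Omega$, draw a bit $\xi_{i,T}$ with mean $(1+\theta_i\gamma_k)/2$. The bits are independent given $\theta$. For such $T$ and for $z\in Z$, define

$$U(T+z)=\beta(k)\max_{i\le N}\;\xi_{i,T}\,\big(\rho/2-d(z,z_i)\big)_+.$$

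Set $U=0$ on all other data sets.

On sets of size $k$, we have $0\le U\le\beta(k)/2$. Deletion stability follows from $\beta(k-1)\le2\beta(k)$. The same bound on $U$ handles replacements involving $\Omega$, since these have distance $1$. Replacing one point of $Z$ by another either leaves $U$ at zero or changes the argument of a $\beta(k)$-Lipschitz function. Thus $U$ is $\beta$-stable.

**Accurate values reveal the signs.** For $i\le N$,

$$\nu_P(z_i)=\frac\rho{2m}\sum_{k=2}^m\beta(k)\,\mathbb E_{T\sim P^{k-1}}\,\xi_{i,T}.$$

Given $\theta$, this has mean $\mu+\theta_is$, where

$$\mu=\frac\rho{4m}\sum_{k=2}^m\beta(k),\qquad s=\frac\rho{4m}\sum_{k=2}^m\beta(k)\gamma_k\ge\frac{e_j}{96}.$$

The inequality holds because the $k=1$ term of $e_j$ is at most twice the $k=2$ term.

Each multiset $T$ has probability at most $1/|\Omega|$, so the conditional variance of $\nu_P(z_i)$ is at most $1/|\Omega|$. Hence, outside an event whose probability tends to $0$ as $|\Omega|\to\infty$, any estimates with error at most $e_j/100$ satisfy $\operatorname{sign}(\hat\nu(z_i)-\mu)=\theta_i$ for all $i$. This event does not depend on the algorithm.

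**Recovering the signs is expensive.** The open balls of radius $\rho/2$ around $z_1,\dots,z_N$ are disjoint. Each evaluation therefore reveals at most one bit $\xi_{i,T}$, at cost $R(|T|+1)$.

Condition on the transcript, including the algorithm's own randomness. The likelihood factors over $i$, so the signs remain independent. Their posterior log-odds are

$$h_i=\sum_{T:\;\xi_{i,T}\text{ revealed}}(2\xi_{i,T}-1)\log\frac{1+\gamma_{|T|+1}}{1-\gamma_{|T|+1}}.$$

Given $\theta$ and the past, a newly revealed bit with $|T|=k-1$ increases $\sum_i\theta_ih_i$ in expectation by

$$\gamma_k\log\frac{1+\gamma_k}{1-\gamma_k}\le4\gamma_k^2\le\frac{NL\,R(k)}{16C}.$$

There are finitely many bits, and the expected cost is at most $C$. Summing gives $\sum_i\mathbb E[\theta_ih_i]\le NL/16$.

The posterior mean of $\theta_i$ is $\tanh(h_i/2)$. For every real $x$,

$$|x|-x\tanh(x/2)=\frac{2|x|}{1+\exp|x|}\le\frac23.$$

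So $\bar h=\frac1N\sum_i|h_i|$ has expectation at most $2/3+L/16$. By Markov's inequality, $\bar h\le4/3+L/8$ with probability at least $1/2$. On that event,

$$N\exp(-\bar h)\ge\exp(-4/3)\,N\Big(\frac{\delta}{4N^2}\Big)^{1/8}\ge\frac{\delta^{1/8}}5.$$

The posterior probability of any guess for $\theta$ is then at most

$$\prod_i\frac1{1+\exp(-|h_i|)}\le\frac1{1+\sum_i\exp(-|h_i|)}\le\frac1{1+N\exp(-\bar h)}\le1-\frac{\delta^{1/8}}6,$$

where the middle step is Jensen's inequality. Every guess thus fails with probability at least $\delta^{1/8}/12$, which is strictly greater than $\delta$ for $\delta\le1/20$.

For large $|\Omega|$, the estimation error therefore exceeds $e_j/100$ with probability greater than $\delta$ over the random potential. The same then holds for some fixed potential. ∎

### C.3 Points in a cube

*Proof of Corollary 3.3.* Write $B=C/R(m)$. Implied constants depend only on $D$ and $p$.

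**Upper bounds.** A $\rho$-separated subset of the cube, with $\rho\le1$, has at most $(2/\rho)^D$ points. Hence $\rho_j\le2\cdot2^{-j/D}$. Also $R(k)\le kR(m)/m$. For $s\in(0,1/2]$, the inequalities $\min\{1,\sqrt x\}\le x^s$ and $\sum_{k\le m}k^{s-1}\le m^s/s$ give

$$m\,e_j\le\frac2s\,2^{-j/D}\Big(\frac{2^jL_j}B\Big)^s.\tag{6}$$

Let $B$ be $K/\eta^2$ times the upper bound listed for the relevant case, where $K$ is a large constant.

For $D=1$, taking $s=1/2$ gives $me_j=O(\eta K^{-1/2}2^{-j/2}\sqrt{j+1})$.

For $D\ge2$, put $y_j=2^j/N$. If $y_j\le1$, then $L_j\le2\log(N/\delta)$, and $s=1/2$ gives

$$m\,e_j=\begin{cases}O\big(\eta K^{-1/2}\log^{-3/2}(2N)\big),&D=2,\\ O\big(\eta K^{-1/2}\,y_j^{1/2-1/D}\big),&D\ge3.\end{cases}$$

There are at most $\log_2(2N)$ such levels.

Levels with $y_j>1$ exist only if $N=\eta^{-D}$. In that case, $B\ge KN\log(N/\delta)$ and $L_j\le2y_j\log(N/\delta)$. Taking $s=1/(4D)$ in (6) gives

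$$m\,e_j=O\big(\eta K^{-1/(4D)}\,y_j^{-1/(2D)}\big).$$

In every case, summing yields $(\sum_je_j^{2/3})^{3/2}=O(K^{-1/(4D)}\eta/m)$. For large $K$, Theorem 3.1 gives accuracy $\eta/m$.

**Lower bounds.** Let $Z=\{1/q,2/q,\dots,1\}^D$. Then $\rho_J\ge1/q$ and $2^J>q^D/2$. Keeping only the sizes $k\ge m/2$ in the definition of $e_J$ gives

$$m\,e_J\ge\frac{c}q\min\Big\{1,\sqrt{q^D\log(q^D/\delta)/B}\Big\}$$

for a constant $c=c(p)\in(0,1]$. By Theorem 3.2, accuracy $\eta/m$ requires $me_J<100\eta$. Whenever $q\le c/(100\eta)$, this forces

$$B=\Omega\big(q^{D-2}\log(q^D/\delta)/\eta^2\big).$$

Assume $\eta\le c/100$. For $D=1$, take $q=1$. For $D\ge2$, take $q=\lfloor\min\{n^{1/D},c/(100\eta)\}\rfloor$, which is $\Theta(N^{1/D})$. ∎
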